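# Total Length of the Eigenvalue Intervals for a Perturbed Lanczos Recurrence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenbaum showed that the tridiagonal matrix produced by a slightly perturbed Lanczos recurrence for a real symmetric matrix $A$ is also produced by an exact recurrence for a larger matrix, whose eigenvalues lie in small intervals about those of $A$. Her theorem and its recent refinements bound the length of each interval. Here the sum of the lengths is bounded. Let $A$ have order $N$, and let $W$ be the sum over $J$ steps of bounds on the local errors, both in the recurrence and in the orthogonality of consecutive unit Lanczos vectors. If the distinct eigenvalues of $A$ are at least $W$ apart, the intervals can be chosen, depending on the recurrence, to have total length at most $160W$. This is best possible up to the constant. For an arbitrary spectrum the bound is $160W\sqrt{1+\ln\min(N,2J)}$. The matrix in the exact recurrence has order at most $J+\min(J,N)$.

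## 1. INTRODUCTION

Rounding errors destroy the orthogonality of the Lanczos vectors, and the computed coefficients may soon differ completely from the exact ones. Greenbaum [3, Theorem 1′] proved that they are nevertheless the exact coefficients for another matrix $\bar A$, with eigenvalues in small intervals about those of the given $N$-by-$N$ matrix $A$. The behavior of the perturbed algorithm can then be studied through polynomial approximation on the union of these intervals, and so it matters how large that union is.

For $J$ steps with local errors at most $\eta=\epsilon\|A\|$, and for sufficiently small $\epsilon$, the radius in [3] is a polynomial in $N$ and $J$ times $\epsilon^{1/2}\|A\|$ or $\epsilon^{1/4}\|A\|$. Experiments of Greenbaum and Strakoš [4] suggested that much smaller intervals suffice. Paige [13] obtained a backward error linear in $\epsilon$, but for an augmented matrix whose eigenvalues need not all be near those of $A$. By iterating Paige's augmentation, Chen [2] constructed a matrix $\bar A$ of order $N(J+1)$ for which the radius is $\eta$ times a polynomial in $J$. Knyazev gave an explicit radius $O(J^3\eta)$ for a refinement of this construction [7, Proposition 3.2], as well as computable lower bounds for a given run [8].

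These bounds assign the same radius to every eigenvalue. A common radius that is valid for all recurrences must be at least of order $J\eta$ (Section 3). For separated eigenvalues, then, the intervals in any theorem of this form have total length at least of order $NJ\eta$.

It is shown here that the intervals share a single allowance of order $J\eta$. If the distinct eigenvalues are at least $J\eta$ apart, then for each recurrence the intervals can be chosen so that their lengths *add up* to at most $160J\eta$. With $N$ such eigenvalues and $J$ a fixed multiple of $N$, the average length is a constant times the error of one step. Without separation, the bound is multiplied by $\sqrt{1+\ln M}$, where $M$ is the largest number of distinct eigenvalues in a half-open interval of length $J\eta$. Whether this factor is necessary is left open. The change from a common radius to a total length resembles the change from Weyl's eigenvalue inequality to Lidskii's.

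Section 2 states the hypotheses, and Section 3 gives recurrences that divide the allowance among pairs of eigenvalues in prescribed proportions. The theorems are stated in Section 4. Standard results and notation are collected in Sections 5 and 6, and the main theorem is proved in Sections 7 and 8.

Superscripts number vectors, and subscripts number scalars and matrices. The Euclidean and spectral norms are written $\|\cdot\|$, and the sum of the singular values is $\|\cdot\|_*$. The Lebesgue measure of a set $X$ is $|X|$.

## 2. THE PERTURBED RECURRENCE AND ITS EXACT MODELS

Let $A$ be real symmetric of order $N\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let $\Lambda$ be the set of its distinct eigenvalues. A *perturbed Lanczos recurrence* consists of unit vectors $q^1,\dots,q^{J+1}$ and real coefficients satisfying

$$Aq^j=\beta_{j-1}q^{j-1}+\alpha_jq^j+\beta_jq^{j+1}+f^j,\qquad j=1,\dots,J. \tag{2.1}$$

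Here $\beta_0=0$, $q^0=0$, $\beta_1,\dots,\beta_{J-1}>0$, and $\beta_J\ge0$. The local errors are assumed to obey

$$\|f^j\|\le\eta_j,\qquad |\pi_j|\le\eta_j,\qquad\text{where }\ \pi_j\equiv\beta_j\langle q^j,q^{j+1}\rangle. \tag{2.2}$$

We set $\pi_0=\eta_0=0$ and

$$W\equiv\eta_1+\dots+\eta_J,$$

and we take $W>0$. The tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_1,\dots,\beta_{j-1}$ is $T_j$.

In recurrence (3) of [3] one has $\alpha_j=\langle Aq^j-\beta_{j-1}q^{j-1},q^j\rangle$, which gives $\pi_j=-\langle f^j,q^j\rangle$. Hence (2.2) holds there with $\eta_j=\epsilon\|A\|$ and $W=J\epsilon\|A\|$. For floating-point computations, bounds of the form (2.2) follow from Paige's local analysis [11] once the computed vectors are scaled to unit length; see also [2, Lemma 5.1].

An *exact model* is a symmetric matrix $\bar A$ for which $J$ steps of the exact Lanczos algorithm, from some starting vector, generate $T_J$. If $\bar Q$ holds the $J$ orthonormal vectors of that exact run, then $\bar A\bar Qy=\bar QT_Jy$ whenever the last component of $y$ is zero. For such $y\ne0$ and any real $x$,

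$$\operatorname{dist}(x,\operatorname{spec}\bar A)\le\frac{\|(T_J-xI)y\|}{\|y\|}. \tag{2.3}$$

We also use the classical fact that the matrix $T_J$ of an exact run is determined by the moments of degrees $0,\dots,2J-1$ of the spectral measure of the starting vector.

## 3. RECURRENCES THAT FORCE INTERVALS OF PRESCRIBED LENGTHS

**PROPOSITION.** *Choose $m$ disjoint pairs $\lambda_l^-<\lambda_l^+$ from $\Lambda$, positive integers $n_1,\dots,n_m$, and $\eta>0$. There is a recurrence (2.1)–(2.2), with all $\eta_j=\eta$ and $J=\sum_l(2n_l+8)$, for which every exact model has an eigenvalue in each of the intervals*

$$[\lambda_l^--3n_l\eta,\ \lambda_l^--n_l\eta],\qquad[\lambda_l^++n_l\eta,\ \lambda_l^++3n_l\eta]. \tag{3.1}$$

*Suppose also that all $n_l\ge4$ and that the points of $\Lambda$ are at least $4W$ apart. Then any intervals $I_\lambda\ni\lambda$, $\lambda\in\Lambda$, that cover the spectrum of an exact model have total length at least $W/2$.*

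*Proof.* Consider one pair, omit the index $l$, and write $\lambda^\pm=c\pm d$, with unit eigenvectors $w^\pm$. The orthonormal vectors $e=(w^++w^-)/\sqrt2$ and $e'=(w^+-w^-)/\sqrt2$ satisfy $(A-cI)e=de'$ and $(A-cI)e'=de$.

Let $k=2n+8$, and let $q^1,\dots,q^k$ cycle through $e,e',-e,-e'$. Take $\alpha_j=c$. For $1\le j<k$ put

$$s_j=\eta\min(j-1,\ n,\ k-1-j),\qquad \beta_j=\begin{cases}d+s_j,&j\text{ odd},\\ s_j,&j\text{ even}.\end{cases}$$

These coefficients are positive. The vector $(A-cI)q^j$ equals $dq^{j+1}$ for odd $j$ and $dq^{j-1}$ for even $j$. Since $q^{j+1}=-q^{j-1}$, we obtain $\|f^j\|=|s_j-s_{j-1}|\le\eta$ for $1<j<k$. With $\beta_0=\beta_k=0$, steps $1$ and $k$ have no error.

Place the $m$ runs one after another, joining consecutive runs with the coefficient $\beta=\eta$. This creates an error of norm $\eta$ in the two steps next to each joint. Consecutive vectors are exactly orthogonal, so (2.2) holds, and the recurrence also has the form (3) of [3].

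Within one run, $s_j=s\equiv n\eta$ for $n+1\le j\le n+7$. Let $i$ be the even one of $n+1$ and $n+2$. Let $y$ equal one in positions $i+1,\dots,i+4$ of that run and zero elsewhere. The nonzero components of $(T_J-(\lambda^++2s)I)y$ are $s,-s,-s,s$, in positions $i,i+1,i+4,i+5$. By (2.3), every exact model has an eigenvalue within $s$ of $\lambda^++2s$. Alternating the signs in $y$ gives one within $s$ of $\lambda^--2s$. This proves (3.1).

Under the additional hypotheses, the points of $\Lambda$ are more than $8\eta\max_ln_l$ apart. An eigenvalue $x$ found in (3.1) is then at distance at least $n_l\eta$ from $\Lambda$, so the interval covering it contains $[x-n_l\eta,x]$ or $[x,x+n_l\eta]$. Each of these $2m$ segments lies within $4n_l\eta$ of its own $\lambda_l^\pm$, and hence they are disjoint. Their total length is $2\eta\sum_ln_l\ge J\eta/2$. ∎

With $m=1$, this shows that a common radius cannot be less than $(J-8)\eta/2$. In the construction, however, the steps spent in widening one pair of intervals are not available for the others. The main theorem shows that every recurrence is limited in a similar way.

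## 4. MAIN THEOREMS AND PLAN OF THE PROOF

For a nonempty set $\Gamma\subseteq\Lambda$, let $M(\Gamma)$ be the largest number of points of $\Gamma$ in an interval $[x,x+W)$.

**THEOREM 1.** *For every recurrence (2.1)–(2.2) there are closed intervals $I_\lambda\ni\lambda$, $\lambda\in\Lambda$, and an exact model of order at most $J+\min(J,N)$ with all its eigenvalues in their union, such that*

$$\sum_{\lambda\in\Gamma}|I_\lambda|\le160\,W\sqrt{1+\ln M(\Gamma)}\qquad\text{for every nonempty }\Gamma\subseteq\Lambda. \tag{4.1}$$

*All but at most $2J$ of the intervals are single points.*

No smallness condition is placed on $W$. Three choices of $\Gamma$ are of particular interest.

(a) If the distinct eigenvalues are at least $W$ apart, then $M(\Lambda)=1$ and

$$\sum_{\lambda\in\Lambda}|I_\lambda|\le160\,W.$$

By the Proposition, the constant cannot be reduced below $1/2$.

(b) For any spectrum, taking the intervals of positive length gives

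$$\sum_{\lambda\in\Lambda}|I_\lambda|\le160\,W\sqrt{1+\ln\min(N,2J)}.$$

(c) For any spectrum, the $n$th longest interval has length at most $160W\sqrt{1+\ln n}\,/n$. Hence $\bigl(\sum_\lambda|I_\lambda|^p\bigr)^{1/p}\le c_pW$ for every $p>1$, where $c_p$ depends only on $p$.

Paige [12] bounded the error in an individual converged Ritz value. Theorem 1 bounds a sum of such errors. If $\theta$ is an eigenvalue of $T_j$, its *residual estimate* is $\beta_j$ times the absolute value of the last component of its unit eigenvector.

**THEOREM 2.** *In a recurrence (2.1)–(2.2), let $\theta_1,\dots,\theta_n$ be Ritz values from any steps before $J$, with residual estimates $\delta_1,\dots,\delta_n$. Let $\lambda^{(l)}$ be a point of $\Lambda$ nearest to $\theta_l$, and suppose that these $n$ points are distinct. Then*

$$\sum_{l=1}^n|\theta_l-\lambda^{(l)}|\le\sum_{l=1}^n\delta_l+320\,W\sqrt{1+\ln\min(n,M(\Lambda))}.$$

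*Proof.* Indices with $|\theta_l-\lambda^{(l)}|\le\delta_l$ may be discarded. Apply (2.3) to each remaining eigenvector, padded with zeros. The model of Theorem 1 then has an eigenvalue $x_l$ with $|x_l-\theta_l|\le\delta_l$, and both points lie in the same component $O_l$ of $\mathbb R\setminus\Lambda$.

Choose an interval $I_\lambda$ containing each $x_l$, and let $U$ be the union of those chosen. The set $U$ contains the segment from $x_l$ to an endpoint of $O_l$, so

$$|\theta_l-\lambda^{(l)}|\le\delta_l+|U\cap O_l|.$$

A component occurs for at most two indices, because $\lambda^{(l)}$ is an endpoint of $O_l$. Now sum over $l$ and bound $2|U|$ by (4.1). ∎

Theorem 1 also applies to perturbed conjugate-gradient recurrences whose normalized residuals satisfy (2.1)–(2.2), by the reduction in [3, Section 4]. If $\lambda_1>160W$, the model is positive definite, and the relative norms of the updated residuals before step $J$ are those of exact conjugate gradients for the model.

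The plan for proving Theorem 1 is as follows. We embed $T_J$ in an operator $H_0$ on a sequence space. This operator is connected, through $J$ small linear deformations, to a periodic operator $H_J$ whose spectrum consists of bands attached to the eigenvalues of $A$. The intervals are obtained from the set $\Sigma$ swept out by the spectrum during the deformations.

The part of $\Sigma$ swept out by bands is controlled by Lidskii's inequality. The rest is swept out by isolated eigenvalues, to which that inequality does not apply, because the deformations generally have infinite rank. The eigenvectors, however, are geometric sequences in the region where the deformation acts. Bessel's inequality then bounds the *sum of the speeds* of the isolated eigenvalues, except on a set of small measure.

## 5. RESULTS FROM PERTURBATION THEORY

The first result can be found in [1, Section III.4], and the other two in [6, Chapters IV and VII]. All operators are real, bounded, and self-adjoint.

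**THEOREM (Lidskii).** *For symmetric matrices $X$ and $Y$ of the same order, with eigenvalues in increasing order, $\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_*$.*

**THEOREM (Weyl).** *A perturbation of finite rank does not change the essential spectrum. The rest of the spectrum consists of isolated eigenvalues of finite multiplicity.*

**THEOREM (Rellich, Kato).** *Let $H(t)=H+tE$.*

(i) *If $x_-$ and $x_+$ lie outside $\operatorname{spec}H(t)$ for all $t$ in an interval, then the spectral projector of $H(t)$ for $(x_-,x_+)$ is norm continuous there.*

(ii) *Let $x_0$ be an isolated eigenvalue of $H(t_0)$ of finite multiplicity. Near $(t_0,x_0)$, the pairs $(t,x)$ with $x\in\operatorname{spec}H(t)$ form the graphs of finitely many real analytic functions $x_l(t)$. For each $t$ there is a unit eigenvector $\psi$ belonging to $x_l(t)$ with $x_l'(t)=\langle E\psi,\psi\rangle$.*

We also need the spectrum of the doubly infinite block tridiagonal operator with constant diagonal block $C$ and constant off-diagonal blocks $K$ and $K^T$. By the Fourier transform, it is the set of eigenvalues of the *symbols* $C+wK+\bar wK^T$, where $w$ ranges over the complex unit circle.

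## 6. NOTATION

For $0\le j\le J$ put

$$K_j=\beta_jq^{j+1}(q^j)^T,\qquad C_j=A-K_j-K_j^T.$$

Let $\mathcal H_j$ be the space of square-summable sequences

$$\psi=(\dots,y^1,y^0;\ \xi_{j+1},\dots,\xi_J;\ v^1,v^2,\dots),\qquad y^n,v^n\in\mathbb R^N,\quad\xi_i\in\mathbb R.$$

The symbol $\xi_{J+1}$ abbreviates $\langle q^{J+1},v^1\rangle$. Define the self-adjoint operator $H_j$ on $\mathcal H_j$ by the quadratic form

$$\langle H_j\psi,\psi\rangle=\sum_{n\ge0}\bigl[\langle C_jy^n,y^n\rangle+2\langle K_jy^{n+1},y^n\rangle\bigr]+2\beta_j\langle q^j,y^0\rangle\xi_{j+1}+\rho_j, \tag{6.1}$$

where

$$\rho_j=\sum_{i=j+1}^J\bigl[\alpha_i\xi_i^2+2\beta_i\xi_i\xi_{i+1}\bigr]+\sum_{n\ge1}\bigl[\langle C_Jv^n,v^n\rangle+2\langle K_Jv^n,v^{n+1}\rangle\bigr].$$

Thus $H_j$ consists of the trailing block of $T_J$ of order $J-j$, with a periodic half-line attached at each end.

For $j=0$ the left half-line is uncoupled. Let $e^i$ be the unit vector of the coordinate $\xi_i$, $i\le J$, and let $e^{J+1}$ have $v^1=q^{J+1}$ and all other entries zero. These vectors are orthonormal, and

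$$H_0e^i=\beta_{i-1}e^{i-1}+\alpha_ie^i+\beta_ie^{i+1},\qquad i=1,\dots,J. \tag{6.2}$$

Hence the exact Lanczos algorithm for $H_0$, started from $e^1$, generates $T_J$.

For $j=J$ there are no scalar coordinates. Setting $v^{-n}=y^n$ shows that $H_J$ is the doubly infinite operator with blocks $C_J$, $K_J$, and $K_J^T$.

When a step $j\ge1$ is fixed, we write $q=q^j$ and split $\mathbb R^N$ into the span of $q$ and its orthogonal complement:

$$A=\begin{pmatrix}\gamma&g^T\\ g&B\end{pmatrix},\qquad f^j=\varphi q+f,$$

$$\beta_jq^{j+1}=\pi_jq+u^+,\qquad\beta_{j-1}q^{j-1}=\pi_{j-1}q+u^-.$$

Here $g$, $f$, and $u^\pm$ are orthogonal to $q$. Equation (2.1) becomes

$$g=u^-+u^++f,\qquad\gamma=\alpha_j+\pi_{j-1}+\pi_j+\varphi. \tag{6.3}$$

With $\Delta\equiv\pi_{j-1}-\pi_j$, the hypotheses give

$$\|f\|\le\eta_j,\qquad|\varphi|\le\eta_j,\qquad|\Delta|\le\eta_j+\eta_{j-1}. \tag{6.4}$$

## 7. PROOF THAT THERE IS AN EXACT MODEL WITH EIGENVALUES IN THE SWEPT INTERVALS

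We first compare $H_{j-1}$ with $H_j$ by shifting the components along $q^j$ from each block to the next. This shift is closely related to the augmentation of Paige [13] and the dilation of Chen [2]. When the local errors vanish it is an exact similarity, in the spirit of the isospectral transformations of Moser and Veselov [10].

Fix $j\ge1$. Introduce scalars $a_n$ and vectors $b^n\perp q$, $n\ge0$, by

$$y^n=a_nq+b^n\quad\text{in }\mathcal H_j,\qquad\qquad\xi_j=a_0,\quad y^n=a_{n+1}q+b^n\quad\text{in }\mathcal H_{j-1}.$$

Both changes of coordinates are orthogonal, and we use them to identify the two spaces. For $u\perp q$ and real $p,d$, define the quadratic form

$$
\begin{aligned}
h[u,p,d]={}&\sum_{n\ge0}\Bigl[(\gamma-2p)a_n^2+2pa_na_{n+1}+2a_n\langle g-u,b^n\rangle+2a_{n+1}\langle u,b^n\rangle+\langle Bb^n,b^n\rangle\Bigr]\\
&+da_0^2+2\beta_ja_0\xi_{j+1}+\rho_j.
\end{aligned}\tag{7.1}
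$$

Let $H_j(t)$, $0\le t\le1$, be the operator with this form and the parameters

$$u=u^++tf,\qquad p=\pi_j+t\Delta,\qquad d=t(\Delta-\varphi). \tag{7.2}$$

**LEMMA 1.** *We have $H_j(0)=H_j$ and $H_j(1)=H_{j-1}$. Moreover, $H_j(t)=H_j+tE_j$, where*

$$\langle E_j\psi,\psi\rangle=2\sum_{n\ge0}(a_{n+1}-a_n)\bigl(\langle f,b^n\rangle+\Delta a_n\bigr)+(\Delta-\varphi)a_0^2. \tag{7.3}$$

*Proof.* Put $K=(u+pq)q^T$ and $C=A-K-K^T$. With $y^n=a_nq+b^n$, the $n$th summand of (7.1) is

$$\langle Cy^n,y^n\rangle+2\langle Ky^{n+1},y^n\rangle. \tag{7.4}$$

At $t=0$ we have $K=K_j$ and $d=0$, so $H_j(0)=H_j$.

In $\mathcal H_{j-1}$, substitute $K_{j-1}=q(u^-+\pi_{j-1}q)^T$ into (6.1). The terms are

$$
\begin{aligned}
\langle C_{j-1}y^n,y^n\rangle&=(\gamma-2\pi_{j-1})a_{n+1}^2+2a_{n+1}\langle g-u^-,b^n\rangle+\langle Bb^n,b^n\rangle,\\
2\langle K_{j-1}y^{n+1},y^n\rangle&=2a_{n+1}\langle u^-,b^{n+1}\rangle+2\pi_{j-1}a_{n+1}a_{n+2},\\
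2\beta_{j-1}\langle q^{j-1},y^0\rangle\xi_j&=2a_0\langle u^-,b^0\rangle+2\pi_{j-1}a_0a_1,\\
\rho_{j-1}&=\alpha_ja_0^2+2\beta_ja_0\xi_{j+1}+\rho_j.
\end{aligned}
$$

They add up to $h[g-u^-,\ \pi_{j-1},\ \alpha_j-\gamma+2\pi_{j-1}]$. By (6.3), these are the parameters (7.2) at $t=1$. Finally, (7.1) is affine in $t$, and its derivative is (7.3). ∎

By (7.4), the left half-line of $H_j(t)$ has the symbol

$$L(w)=\begin{pmatrix}\gamma-2p+p(w+\bar w)&(g-u+\bar wu)^T\\ g-u+wu&B\end{pmatrix}.$$

For all $j$ and $t$ we have $L(1)=A$. Define

$$\tilde A_j(t)\equiv L(-1)=\begin{pmatrix}\gamma-4p&(g-2u)^T\\ g-2u&B\end{pmatrix}.$$

Then $\tilde A_j(0)=A-2K_j-2K_j^T$. At $t=1$ we have $g-2u=-(g-2u^-)$, so the reflection $I-2qq^T$ makes $\tilde A_j(1)$ similar to $A-2K_{j-1}-2K_{j-1}^T$.

Let $t$ run from $0$ to $1$ for $j=J,J-1,\dots,1$ in turn. The ordered eigenvalues $\mu_1,\dots,\mu_N$ of $\tilde A_j(t)$ vary continuously along this whole path, and they end at $\lambda_1,\dots,\lambda_N$ because $K_0=0$. Write the range of $\mu_i$ as $[\lambda_i-r_i^-,\lambda_i+r_i^+]$, and put

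$$r_i=r_i^-+r_i^+,\qquad\Omega=\bigcup_{i=1}^N[\lambda_i-r_i^-,\lambda_i+r_i^+].$$

The next lemma bounds the region occupied by the bands. For related trace-norm bounds on the bands of a single periodic operator, see [9].

**LEMMA 2.** *The numbers $r_i$ satisfy $\sum_ir_i\le10W$. The set $\Omega$ contains the spectrum of $H_J$ and the essential spectrum of every $H_j(t)$.*

*Proof.* The only possible nonzero eigenvalues of

$$\frac{d}{dt}\tilde A_j(t)=\begin{pmatrix}-4\Delta&-2f^T\\-2f&0\end{pmatrix}$$

are $-2\Delta\pm2\sqrt{\Delta^2+\|f\|^2}$. Its trace norm is therefore $4\sqrt{\Delta^2+\|f\|^2}\le4(\sqrt2\,\eta_j+\eta_{j-1})$. Subdivide the path at the ends of the steps and at points where each $\mu_i$ attains its maximum and its minimum. Lidskii's theorem, applied to each piece, gives

$$\sum_ir_i\le4(\sqrt2+1)W\le10W.$$

Now fix $j$ and $t$. For real $x\notin\operatorname{spec}B$, put $G=(B-xI)^{-1}$ and

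$$\omega=\gamma-2p-x-\langle G(g-u),g-u\rangle-\langle Gu,u\rangle,\qquad\kappa=p-\langle Gu,g-u\rangle. \tag{7.5}$$

Taking a Schur complement gives, for $|w|=1$,

$$\det(L(w)-xI)=[\omega+\kappa(w+\bar w)]\det(B-xI). \tag{7.6}$$

Consequently,

$$\det(L(w)-xI)=\frac{1+\operatorname{Re}w}{2}\det(A-xI)+\frac{1-\operatorname{Re}w}{2}\det(\tilde A_j(t)-xI),$$

and by continuity this holds for all real $x$. If $x\notin\Omega$, then

$$D(x)\equiv\frac{\det(\tilde A_j(t)-xI)}{\det(A-xI)}=\prod_{i=1}^N\frac{\mu_i-x}{\lambda_i-x}>0, \tag{7.7}$$

so $\det(L(w)-xI)\ne0$. Each doubly infinite operator with one of these symbols thus has its spectrum in $\Omega$. This includes $H_J$.

Removing one coupling between neighboring blocks is a change of finite rank, and it splits such an operator into two half-line operators. By Weyl's theorem, their essential spectra lie in $\Omega$. Up to finite rank, $H_j(t)$ is the direct sum of two half-line operators of this kind and a finite matrix. Another application of Weyl's theorem completes the proof. ∎

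Define the swept set

$$\Sigma=\Omega\cup\bigcup_{j=1}^J\ \bigcup_{0\le t\le1}\operatorname{spec}H_j(t).$$

It is compact, because for each $j$ the pairs $(t,x)$ for which $H_j(t)-xI$ is not invertible form a closed and bounded set.

**LEMMA 3.** *Every connected component of $\Sigma$ contains an eigenvalue of $A$.*

*Proof.* Suppose that some component does not. Then there are points $x_-,x_+\notin\Sigma$, one on each side of it, such that $[x_-,x_+]$ contains no eigenvalue of $A$. None of the intervals forming $\Omega$ can meet $[x_-,x_+]$, since it would then contain $x_-$ or $x_+$.

By Lemma 2, the spectral projector of $H_J$ for $(x_-,x_+)$ is zero. Along each deformation the corresponding projector is continuous and has norm zero or one. By Lemma 1 it is therefore zero for every $H_j(t)$. Hence $\Sigma$ does not meet $[x_-,x_+]$, a contradiction. ∎

Thus $\Sigma$ is a union of at most $N$ disjoint closed intervals. Cut each of them at the midpoints between the consecutive points of $\Lambda$ that it contains. This gives closed intervals $I_\lambda$, $\lambda\in\Lambda$, with disjoint interiors, such that

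$$\bigcup_\lambda I_\lambda=\Sigma,\qquad I_\lambda\cap\Lambda=\{\lambda\}. \tag{7.8}$$

A classical argument from the theory of moments [5] now replaces $H_0$ by a small matrix.

**LEMMA 4.** *There is an exact model of order at most $J+\min(J,N)$ with all its eigenvalues in $\Sigma$.*

*Proof.* The spectral measure $\nu$ of $H_0$ and $e^1$ is supported in $\Sigma$. Its moments of degrees $1,\dots,2J$ form a point of the compact convex hull $\mathcal C$ of

$$\{(x,x^2,\dots,x^{2J}):x\in\Sigma\}.$$

Among the points of $\mathcal C$ with the same first $2J-1$ coordinates, choose the one with the least last coordinate. It is the moment vector of a probability measure $\bar\nu$ with finitely many atoms, all in $\Sigma$.

This point is not interior to $\mathcal C$. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most $2J$ with $P\ge0$ on $\Sigma$ and $\int P\,d\bar\nu=0$. Each atom is a zero of $P$, and an atom interior to $\Sigma$ is at least a double zero. Suppose that there are $n$ atoms, of which $n'\le2N$ lie on the boundary of $\Sigma$. Then $n\le2J$ and $2n-n'\le2J$, so $n\le J+\min(J,N)$.

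Take the diagonal matrix of the atoms, with the square roots of their masses as starting vector. Since $\bar\nu$ and $\nu$ have the same moments through degree $2J-1$, it follows from (6.2) that this is an exact model. ∎

## 8. PROOF THAT THE SWEPT INTERVALS HAVE SMALL TOTAL LENGTH

In Lemmas 5 and 6, both $j$ and $t$ are fixed, and we use the coordinates $y^n=a_nq+b^n$ of $\mathcal H_j$. For $x\notin\Omega$, (7.7) allows us to define

$$\tau(x)=D(x)^{-1/2}>0.$$

**LEMMA 5.** *Let $H_j(t)\psi=x\psi$, with $x\notin\Omega\cup\operatorname{spec}B$. Put $\tau=\tau(x)$ and $z=(1-\tau)/(1+\tau)$. Then $y^{n+1}=zy^n$ for all $n\ge0$, and*

$$\langle E_j\psi,\psi\rangle=-(1+\tau)a_0\langle f,b^0\rangle-(\tau\Delta+\varphi)a_0^2. \tag{8.1}$$

*Proof.* By (7.1), the eigenvalue equation includes

$$(B-xI)b^n+a_n(g-u)+a_{n+1}u=0,\qquad n\ge0, \tag{8.2}$$

$$(\gamma-2p-x)a_n+p(a_{n-1}+a_{n+1})+\langle g-u,b^n\rangle+\langle u,b^{n-1}\rangle=0,\qquad n\ge1.$$

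Eliminating $b^n$ and $b^{n-1}$ gives, in the notation (7.5),

$$\kappa a_{n-1}+\omega a_n+\kappa a_{n+1}=0,\qquad n\ge1. \tag{8.3}$$

From (7.6) at $w=\pm1$, the numbers $\omega\pm2\kappa$ are nonzero and

$$\frac{\omega+2\kappa}{\omega-2\kappa}=\tau^2=\Bigl(\frac{1-z}{1+z}\Bigr)^2.$$

This is equivalent to $\kappa+\omega z+\kappa z^2=0$.

If $\kappa\ne0$, the characteristic roots of (8.3) are $z$ and $1/z$, with $|z|<1$, and square summability forces $a_{n+1}=za_n$ for $n\ge0$. If $\kappa=0$, then $z=0$ and $\omega\ne0$, and (8.3) gives the same conclusion. By (8.2), also $b^{n+1}=zb^n$.

Summing the geometric series in (7.3) yields

$$\langle E_j\psi,\psi\rangle=-\frac{2}{1+z}\,a_0\bigl(\langle f,b^0\rangle+\Delta a_0\bigr)+(\Delta-\varphi)a_0^2.$$

Since $2/(1+z)=1+\tau$, this is (8.1). ∎

The next lemma is the central estimate. Its bound does not depend on the number of eigenvectors. The test vectors in its proof are the normalized reproducing kernels of the Hardy space, familiar from the theory of Carleson measures.

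**LEMMA 6.** *Let $S\ge1$, and let $\psi^1,\dots,\psi^m$ be orthonormal eigenvectors of $H_j(t)$ whose eigenvalues $x_l$ lie outside $\Omega\cup\operatorname{spec}B$ and satisfy $\tau(x_l)\le S$. Then*

$$\sum_{l=1}^m|\langle E_j\psi^l,\psi^l\rangle|\le(2+\ln S)(2\eta_j+\eta_{j-1}).$$

*Proof.* Let $\tau_l$ and $z_l$ be the quantities of Lemma 5 for $\psi^l$. Fix a unit vector $e\in\mathbb R^N$, and let $c_l$ be its inner product with the block $y^0$ of $\psi^l$.

For $\sigma\ge1$ put $\zeta=(1-\sigma)/(1+\sigma)$. Consider the unit vector of $\mathcal H_j$ with $y^0=\sqrt{1-\zeta^2}\,e$, with $y^{n+1}=\zeta y^n$, and with all other entries zero. By Lemma 5, its inner product with $\psi^l$ is $c_l\sqrt{1-\zeta^2}/(1-\zeta z_l)$. Bessel's inequality therefore reads

$$\sum_lc_l^2\,\frac{\sigma(1+\tau_l)^2}{(\sigma+\tau_l)^2}\le1. \tag{8.4}$$

Divide by $\sigma$ and integrate from $1$ to $S$ to obtain

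$$\sum_lc_l^2(1+\tau_l)-\sum_lc_l^2\,\frac{(1+\tau_l)^2}{S+\tau_l}\le\ln S.$$

Because $\tau_l\le S$, we have $1/(S+\tau_l)\le2S/(S+\tau_l)^2$. The second sum is thus at most $2$, by (8.4) with $\sigma=S$. Hence

$$\sum_l(1+\tau_l)c_l^2\le2+\ln S. \tag{8.5}$$

By (8.1), each of the eigenvectors satisfies

$$|\langle E_j\psi,\psi\rangle|\le(1+\tau)\bigl[\,|a_0|\,|\langle f,b^0\rangle|+\max(|\Delta|,|\varphi|)\,a_0^2\,\bigr].$$

Apply (8.5) with $e=q$ and, if $f\ne0$, with $e=f/\|f\|$. By the Cauchy–Schwarz inequality, the sum over $l$ is at most

$$(2+\ln S)\bigl(\|f\|+\max(|\Delta|,|\varphi|)\bigr).$$

The result now follows from (6.4). ∎

To bound $\tau$ for all $j$ and $t$ at once, put

$$\Omega'=\bigcup_{i=1}^N[\lambda_i-2r_i^-,\lambda_i+2r_i^+],\qquad\Phi(x)=\sum_{i=1}^N\frac{r_i}{|x-\lambda_i|}\quad(x\notin\Lambda).$$

By Lemma 2, $|\Omega'|\le20W$.

**LEMMA 7.** *For $s\ge0$, the set $X_s=\{x\in\Sigma\setminus\Omega':\Phi(x)\le s\}$ satisfies*

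$$|X_s|\le3(2+s\ln2)\,W.$$

*Proof.* Let $x\in X_s$. The $i$th factor in (7.7) is at least $1-\delta$, where $\delta=r_i^\pm/|x-\lambda_i|\le\frac12$ and the sign is that of $x-\lambda_i$. Since $1-\delta\ge4^{-\delta}$ for $0\le\delta\le\frac12$, we have $D(x)\ge4^{-\Phi(x)}$. Thus

$$\tau(x)\le2^s\qquad\text{for all }j\text{ and }t. \tag{8.6}$$

Fix $j$, and let $Y_j$ be the set of points of $X_s\setminus\operatorname{spec}B$ that belong to $\operatorname{spec}H_j(t)$ for some $t\in[0,1]$. Consider the pairs $(t,x)$ with $0\le t\le1$ and $x\in\operatorname{spec}H_j(t)\setminus\Omega$. By Lemma 2 and the Rellich–Kato theorem, they lie locally on finitely many analytic eigenvalue curves. They can therefore be covered by a sequence of such curves $x_1(t),x_2(t),\dots$, each defined on an interval.

Let $Z_l$ be the Borel set of those $t\in[0,1]$ for which $x_l(t)$ is defined, $x_l(t)\in X_s\setminus\operatorname{spec}B$, and the point $(t,x_l(t))$ is on no earlier curve. The images $x_l(Z_l)$ cover $Y_j$, so

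$$|Y_j|\le\sum_l\int_{Z_l}|x_l'(t)|\,dt=\int_0^1\sum_{l:\ t\in Z_l}|x_l'(t)|\,dt.$$

For fixed $t$, the eigenvalues in the last sum are distinct, and so their eigenvectors are orthogonal. Each derivative equals $\langle E_j\psi,\psi\rangle$ for a corresponding unit eigenvector. By (8.6) and Lemma 6, every finite partial sum is at most $(2+s\ln2)(2\eta_j+\eta_{j-1})$, and hence so is $|Y_j|$.

The sets $Y_1,\dots,Y_J$ cover all but finitely many points of $X_s$. Summing over $j$ gives the result. ∎

It remains to show that $\Phi$ is of moderate size on a fixed fraction of the intervals under consideration, apart from a set of small measure.

*Proof of Theorem 1.* Take the intervals (7.8) and the model of Lemma 4. Fix $\Gamma$, and write

$$M=M(\Gamma),\qquad\ell=\ln(4M+5),\qquad U=\bigcup_{\lambda\in\Gamma}I_\lambda.$$

Then $|U|$ is the left side of (4.1).

Divide the line into windows $V_k=[kW,(k+1)W)$, and consider those for which $U_k=U\cap V_k$ has positive measure. Among the intervals $I_\lambda$, $\lambda\in\Gamma$, that meet $V_k$ in a set of positive length, at most $M$ have $\lambda\in V_k$. Because their interiors are disjoint, at most one has $\lambda$ to the left of $V_k$, and at most one has $\lambda$ to the right. By (7.8), $U_k$ is therefore, apart from finitely many points, a union of at most $2M+2$ disjoint open intervals containing no eigenvalue of $A$.

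Remove from each of these intervals the points within $d_k=|U_k|/(8M+8)$ of its ends, and call the remaining set $U_k'$. Then $|U_k'|\ge|U_k|/2$, and $U_k'$ has distance at least $d_k$ from $\Lambda$. Since also $|U_k'|\le|U_k|$, we have for every $i$

$$\int_{U_k'}\frac{dx}{|x-\lambda_i|}\le2\int_{d_k}^{d_k+|U_k|/2}\frac{dy}{y}=2\ell. \tag{8.7}$$

Put $U'=\bigcup_kU_k'$, and let $\Phi_0(x)$ be the sum of the terms of $\Phi(x)$ with $|x-\lambda_i|<W$. By Lemma 2, $\Phi\le\Phi_0+10$. Each interval $(\lambda_i-W,\lambda_i+W)$ meets at most three windows, so (8.7) gives

$$\int_{U'}\Phi_0\,dx\le6\ell\sum_ir_i\le60\,\ell\,W.$$

For any $s>0$, the part of $U'$ on which $\Phi_0>s$ thus has measure at most $60\ell W/s$. The rest of $U'$ lies in $\Omega'\cup X_{s+10}$. Using Lemma 7 and $3\ln2<2.08$, we find

$$\frac{|U|}{2}\le|U'|\le\Bigl(\frac{60\ell}{s}+20+6+2.08(s+10)\Bigr)W.$$

The choice $s=5.4\sqrt\ell$ gives

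$$|U|\le\bigl(93.6+44.7\sqrt\ell\,\bigr)W.$$

Finally, $\ell\le\ln(9M)\le2.2(1+\ln M)$, and $93.6+44.7\sqrt{2.2}<160$. This proves (4.1).

The model has at most $2J$ eigenvalues. Keep one interval containing each of them, and replace every other $I_\lambda$ by the point $\lambda$. This preserves (4.1) and gives the last assertion of the theorem. ∎

## 9. CONCLUSIONS AND OPEN QUESTIONS

Under the local hypotheses (2.1)–(2.2), and when the distinct eigenvalues are at least $W$ apart, all the intervals in Greenbaum's theorem together need be no longer than a constant times $W$. The examples of Section 3 show that this order is attained and that the length can be divided among pairs of eigenvalues in any prescribed way. They also show why the intervals must depend on the recurrence. The examples use chosen perturbations, and it is not claimed that rounding errors produce them. No attempt has been made to optimize the constant 160.

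For eigenvalues that are crowded on the scale $W$, the bound on the total length contains the factor $\sqrt{1+\ln M}$. It enters the proof because many nearby bands can together make $\tau$ large, so that the geometric sequences in Lemma 5 decay slowly. We have neither removed this factor nor found a recurrence that requires it.

Like Theorem 1′ of [3], Theorem 1 concerns the location of the eigenvalues of the model. The results of [3, Section 8] and [2] also compare the weights of its starting vector with those of $q^1$. No such comparison is asserted here, and it would be of interest to obtain one for a model that satisfies (4.1).
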